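\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}

\title{Conditional Diffusion Models with Classifier-free Guidance:\\
A Short Fourier Proof of the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

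\begin{document}
\maketitle

\begin{abstract}
Conditional diffusion models learn a conditional distribution by learning to remove noise.
Fu, Yang, Wang and Chen (2024) showed that, when trained with classifier-free guidance, they
estimate H\"older conditional densities at the minimax rate up to logarithms. Their proof rests
on a long construction of ReLU networks for diffused Taylor polynomials, carried out once for
each of two assumptions. This paper gives one short proof for both. We approximate the data
density by the standard Gaussian density times a trigonometric polynomial. The forward process
turns this polynomial into an explicit sum of exponentials, which a network evaluates by repeated
squaring. One inequality for clipped ratios then converts density error into score error.
We recover the approximation, score estimation and distribution estimation rates, including
their logarithmic factors, with smaller networks. Under the weaker assumption we double the
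exponent of the total variation rate. We also correct the early-stopping time stated for that
case, which is too large when the smoothness is below two.
\end{abstract}

\section{Introduction}

A diffusion model corrupts data with Gaussian noise, learns the score of the corrupted
distribution, and generates samples by running the corruption backward \citep{ho2020,song2021sde}.
In most applications the sample $x$ has to match some guidance $y$, such as a prompt or a
state-action pair. The object to be learned is then the conditional score $\nabla\log p_t(x|y)$,
and the standard training method is classifier-free guidance \citep{ho2022}.

\citet{fu2024} developed a statistical theory for this method. Let $D$ be the joint dimension of
$(x,y)$, and let the conditional density be a Gaussian factor times a $\beta$-H\"older function
bounded away from zero. Their main theorem says that a ReLU score network trained on $n$ samples
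has expected total variation error $n^{-\beta/(D+2\beta)}$, up to logarithms. It also gives a
slower rate for H\"older densities that merely have a light tail.

Most of their proof is spent on approximating the score. The density and the Gaussian kernel are
both expanded in Taylor series, the product is integrated over windows that move with $x$ and $t$,
and the result is assembled from many subnetworks. Later work imports this theorem \citep{zhu2026}
or repeats the construction \citep{chen2026}. This suggests two questions.
\begin{center}
\it Can the conditional score be approximated without expanding the diffusion kernel?\\
Do the slow rate and the fast rate come from a single argument?
\end{center}
Both answers are yes. Our contributions are as follows.
\begin{itemize}[leftmargin=0.2in]
\item We prove both approximation theorems of \citet{fu2024} at once in Theorem~\ref{thm:approx}.
The proof uses a surrogate density whose diffusion is known in closed form. The number of nonzero
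network parameters drops from $O(N\log^9N)$ to $O(N\log^3N)$. Under the light tail assumption, the
dependence of the error on the noise level improves from $\sigma_t^{-4}$ to $\sigma_t^{-2}$.
\item We deduce their score estimation theorem and their main theorem, for the same estimator
and with the same powers of $\log n$, in Theorems~\ref{thm:score} and~\ref{thm:tv}.
\item Under the light tail assumption we improve the rate from $n^{-\beta/(4(D+\beta))}$ to
$n^{-\beta/(2(D+\beta))}$. For this half of their theorem, the early-stopping time they state works
exactly when $\beta\ge2$ (Proposition~\ref{prop:stop}). Ours works for every $\beta>0$.
\end{itemize}
No lemma of \citet{fu2024} is used. Beyond textbook analysis and probability, we rely on three
standard results, which are stated at the end of Section~\ref{sec:pre}.

\subsection{Related Work}

\paragraph{Score approximation theory}
The plan of approximating the data density, diffusing the approximation and dividing is due to
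\citet{oko2023}, who use B-splines. We keep this plan and change the basis. \citet{tang2024} treat
conditional densities on a cube, with one network for each dyadic time interval.
\citet{stephanovitch2025} simplify the unconditional Wasserstein theory by exploiting regularity of
the score itself. \citet{gao2026}, also without guidance, combine a piecewise polynomial surrogate
at small noise with local analyticity of the denoiser at large noise.

\paragraph{Spectral methods}
The closest precedent for our choice of basis is \citet{holk2024}, who truncate an eigenfunction
expansion for a reflected diffusion on a bounded domain. \citet{miyatake2026} fits trigonometric
polynomials under heat flow on the torus. Both use a compact state space, whereas we keep the
Ornstein--Uhlenbeck process on $\R^d$. Fourier modes are not eigenfunctions of this process, but
Mehler's formula still evolves them explicitly. Working with the density relative to the Gaussian
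is a standard device, used for score approximation by \citet{cole2024}.

\paragraph{Stability of the score}
\citet[Section 6]{lee2023} bound the change of the score under a $\chi^2$ perturbation of the data,
by viewing the score as a denoiser. \citet[Proposition 3.1]{gao2026} give a time-integrated bound in
terms of relative entropy. Our Lemma~\ref{lem:stable} is in the same spirit. It holds at each time
and allows a surrogate that is neither positive nor normalized.

\paragraph{Score and distribution estimation theory}
The passage from approximation to total variation, through an oracle inequality and Girsanov's
theorem, follows \citet{oko2023} and \citet{fu2024}. \citet{yakovlev2025} found a gap in the variance
bound of the former, and the latter uses the same step. We bound the variance by Cauchy--Schwarz, as
in \citet[Appendix B]{holk2024}, and compare two networks with each other, as in
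\citet[Appendix G]{fu2026}. We claim no novelty for this part and include it to make the proof
complete.

\subsection*{Paper Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:approx} states the approximation theorem
and explains its proof. Section~\ref{sec:est} states the statistical results. Complete proofs are in
Appendices~\ref{app:approx} and~\ref{app:est}.

\subsection*{Notation}
We have $x\in\R^d$, $y\in[0,1]^{d_y}$ with $d,d_y\ge1$, and $D=d+d_y$. The Euclidean norm is $|\cdot|$.
The vector $Z$ is standard Gaussian in $\R^d$, independent of the data, and $\gamma$ is its density.
The clipping $[u]_r=\max(-r,\min(u,r))$ acts coordinatewise, and $u_+=\max(u,0)$. Constants in $C$,
$O(\cdot)$ and $\lesssim$ depend only on the fixed parameters of the problem, and $\poly(N)$ means
$N^{O(1)}$.

\section{Preliminaries}\label{sec:pre}

\paragraph{Diffusion process}
Let $(X_0,Y)$ be a data point. The law of $Y$ is arbitrary, and given $Y=y$ the law $P(\cdot|y)$ of
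$X_0$ has density $p(\cdot|y)$. The forward process
$\mathrm dX_t=-\frac12X_t\diff t+\mathrm d\mathsf W_t$ has the marginals
\[
X_t=\alpha_tX_0+\sigma_tZ,\qquad \alpha_t=e^{-t/2},\quad\sigma_t^2=1-e^{-t}.
\]
Let $\phi_t(\cdot|z)$ be the density of $\mathsf N(\alpha_tz,\sigma_t^2I)$. For any integrable $q$ put
$q_t(x)=\int\phi_t(x|z)q(z)\diff z$. Then $p_t(\cdot|y)$ is the density of the conditional law
$P_t(\cdot|y)$ of $X_t$, and differentiating under the integral gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
\sigma_t\nabla\log p_t(X_t|Y)=-\E[Z\mid X_t,Y].
\end{equation}
Given a score estimate $\hat s$ and times $0<t_0<T$, the generated distribution $\hat P_{t_0}(\cdot|y)$
is the law at time $u=T-t_0$ of
\[
\mathrm d\tilde X_u=\big[\tfrac12\tilde X_u+\hat s(\tilde X_u,y,T-u)\big]\diff u+\mathrm d\mathsf W_u,
\qquad\tilde X_0\sim\mathsf N(0,I).
\]

\paragraph{Classifier-free guidance}
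The denoising loss of a conditional network $s$ is
\begin{equation}\label{eq:loss}
\ell(x,y;s)=\frac1{T-t_0}\int_{t_0}^T\E_Z\big|s(\alpha_tx+\sigma_tZ,y,t)+Z/\sigma_t\big|^2\diff t .
\end{equation}
In \citet{fu2024}, the guidance is masked with probability $1/2$, and the masked inputs go to a second,
unconditional network. The objective is half of \eqref{eq:loss} plus half of the same loss for the
second network, minimized over a product of two classes. It therefore splits. Given i.i.d.\ data
$(x_i,y_i)_{i\le n}$, the conditional part of a minimizer satisfies
\begin{equation}\label{eq:erm}
\hat s\in\operatorname*{argmin}_{s\in\cF}\ \frac1n\sum_{i=1}^n\ell(x_i,y_i;s).
\end{equation}
Only this part is used for sampling. Below, $\hat s$ is any measurable solution of \eqref{eq:erm}.

\paragraph{H\"older functions}
Let $r=\lceil\beta\rceil-1$. The ball $\cH^\beta(\Omega,B)$ consists of the functions on $\Omega$ whose
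partial derivatives of order $0,\dots,r$ are bounded by $B$, and whose derivatives of order $r$ are
$(\beta-r)$-H\"older with constant $B$. Up to a constant factor in $B$, it contains the ball of bounded
H\"older functions used by \citet{fu2024}. We take $B\ge1$.

\paragraph{ReLU network architecture}
The class $\cF(M_t,W,\kappa,L,K)$ consists of the ReLU networks $s(x,y,t)\in\R^d$ with $L$ layers, width
at most $W$ and at most $K$ nonzero parameters, each of magnitude at most $\kappa$, such that
$\sup_{x,y}\|s(x,y,t)\|_\infty\le M_t$ for $t\in[t_0,T]$. Since $u=u_+-(-u)_+$, a value can be carried
through extra layers at a cost of $O(1)$ parameters per layer.

\paragraph{Cited results}
We use the following without proof.
\begin{enumerate}[label=(F\arabic*),leftmargin=0.45in]
\item\label{f:whitney} \emph{Whitney extension} \citep[Chapter VI, Theorem 4]{stein1970}. Every function
in $\cH^\beta(\R^d\times[0,1]^{d_y},B)$ extends to one in $\cH^\beta(\R^D,CB)$, where $C=C(\beta,D)$.
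\item\label{f:mult} \emph{Multiplication} (\citealp{yarotsky2017}; \citealp[Lemma A.2]{schmidt2020}, after
an affine rescaling). For $A\ge2$ and $0<\theta<1$, some ReLU network of width $O(1)$, depth
$O(\log(A/\theta))$ and parameters of magnitude $O(A^2)$ computes $uv$ within $\theta$ on $[-2A,2A]^2$.
\item\label{f:girsanov} \emph{Girsanov bound} (\citealp[Theorem 1]{song2021ml}; see
\citealp[Section 5]{chen2023} for the removal of Novikov's condition). If $P(\cdot|y)$ has a finite second
moment and $\hat s(\cdot,y,\cdot)$ is bounded and Lipschitz on $\R^d\times[t_0,T]$, then, given $Y=y$,
\[
\KL(P_{t_0}\|\hat P_{t_0})\le\KL\big(P_T\|\mathsf N(0,I)\big)
+\frac12\int_{t_0}^T\!\!\int|\hat s-\nabla\log p_t|^2p_t\diff x\diff t .
\]
\end{enumerate}

\section{Conditional Score Approximation}\label{sec:approx}

\subsection{One Theorem for Both Rates}

The following are Assumptions 3.1 and 3.3 of \citet{fu2024}. Here $C_0,C_1,C_2$ are positive constants.

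\begin{assumption}\label{as:weak}
The density $p(x|y)$ lies in $\cH^\beta(\R^d\times[0,1]^{d_y},B)$, and $p(x|y)\le C_1e^{-C_2|x|^2/2}$.
\end{assumption}

\begin{assumption}\label{as:strong}
We have $p(x|y)=e^{-C_2|x|^2/2}f(x,y)$, where $f\in\cH^\beta(\R^d\times[0,1]^{d_y},B)$ and $f\ge C_0$.
\end{assumption}

Since $|X_t|\le|X_0|+|Z|$, either assumption gives a constant $c_0=c_0(C_2)\in(0,1/2]$ with
\begin{equation}\label{eq:tail}
\mathbb P(|X_t|>r\mid Y=y)\le Ce^{-c_0r^2}\qquad\text{for all }y\text{ and all }t,r\ge0 .
\end{equation}

\begin{theorem}\label{thm:approx}
Fix $C_\sigma,C_\alpha>0$, let $t_0=N^{-C_\sigma}$ and $T=C_\alpha\log N$, and put
\[
\cE_N=\begin{cases}
B\,N^{-\beta/D}(\log N)^{(d+\beta)/2}&\text{under Assumption~\ref{as:weak}},\\
B^2N^{-2\beta/D}(\log N)^{\beta}&\text{under Assumption~\ref{as:strong}}.
\end{cases}
\]
For all large $N$ there is $s\in\cF(M_t,W,\kappa,L,K)$ such that, for every $y\in[0,1]^{d_y}$ and
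$t\in[t_0,T]$,
\[
\int|s(x,y,t)-\nabla\log p_t(x|y)|^2\,p_t(x|y)\diff x\lesssim\frac{\cE_N\log N}{\sigma_t^2}.
\]
The hyperparameters do not depend on the particular density $p$, and they satisfy
\begin{equation}\label{eq:size}
M_t=O\big(\sqrt{\log N}/\sigma_t\big),\quad W=O(N),\quad\kappa=\poly(N),\quad L=O(\log^3N),\quad
K=O(N\log^3N).
\end{equation}
The implied constants do not depend on $B$, although the threshold for $N$ may.
\end{theorem}

See Appendix~\ref{app:approx} for the proof.

\paragraph{Relation to \citet{fu2024}}
The second case has the error bound of their Theorem 3.4. The first case implies their Theorem 3.2, whose
bound is $B^2\sigma_t^{-4}N^{-\beta/D}(\log N)^{d+\beta/2+1}$. In both cases \eqref{eq:size} lies within
their network budget, which is recalled in \eqref{eq:budget} below.

\subsection{Proof Overview and the Source of the Fast Rate}\label{sec:overview}

\paragraph{Step 1: a surrogate that diffuses explicitly}
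We approximate $p(x|y)$ by $q=\gamma g$, where
\begin{equation}\label{eq:g}
g(x,y)=\sum_{j=1}^Jc_j\,e^{\ii(\omega_j\cdot x+\nu_j\cdot y)}
\end{equation}
is a real trigonometric polynomial with $J=O(N)$ terms. The forward process is reversible, that is,
$\gamma(z)\phi_t(x|z)=\gamma(x)\phi_t(z|x)$. Hence $q_t(x)=\gamma(x)\,\E\,g(\alpha_tx+\sigma_tZ,y)$, which is
Mehler's formula. The Gaussian characteristic function now gives $q_t=\gamma G$ and $\nabla q_t=\gamma H$,
where
\begin{equation}\label{eq:GH}
\begin{gathered}
G=\sum_jc_je^{\zeta_j},\qquad H=\sum_jc_j(\ii\alpha_t\omega_j-x)e^{\zeta_j},\\
\zeta_j=-\tfrac12(1-\alpha_t^2)|\omega_j|^2+\ii(\alpha_t\omega_j\cdot x+\nu_j\cdot y).
\end{gathered}
\end{equation}
These identities are exact for all $x$, $y$ and $t$. They replace the whole diffused Taylor construction:
the partition into cells, the expansion of the kernel and the moving limits of integration.

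\paragraph{Step 2: one stability inequality}
Suppose $|p-q|\le\eta p+\rho$ for a number $\eta$ and a function $\rho$. We show that a clipped version of
$H/G$ has mean squared error about $(\eta^2+\|\rho\|_1)/\sigma_t^2$, up to a logarithm. Thus relative error
enters quadratically and absolute error enters linearly. Under Assumption~\ref{as:strong} the error of the
surrogate is relative, and under Assumption~\ref{as:weak} it is absolute. This is the only difference
between the two rates. We need no lower bound on $p_t$ and no pointwise bound on the true score.

\paragraph{Step 3: repeated squaring}
Apart from sums and products, $H/G$ involves only exponentials and one reciprocal. Each can be computed to
accuracy $1/\poly(N)$ with $O(\log N)$ multiplications. So multiplication is the only operation that the
network has to approximate.

\section{From Score Approximation to Distribution Estimation}\label{sec:est}

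In this section $t_0=N^{-C_\sigma}$ and $T=C_\alpha\log N$ for arbitrary positive constants, and $n$ is
large. The class $\cF$ in \eqref{eq:erm} may have any hyperparameters that are large enough for it to contain
the network of Theorem~\ref{thm:approx} and that satisfy
\begin{equation}\label{eq:budget}
\begin{gathered}
M_t=O\big(\sqrt{\log N}/\sigma_t^k\big),\qquad W=O(N\log^7N),\qquad\kappa=e^{O(\log^4N)},\\
L=O(\log^4N),\qquad K=O(N\log^9N),
\end{gathered}
\end{equation}
where $k\in\{1,2\}$. This is the budget of \citet{fu2024}, who have $k=2$ under Assumption~\ref{as:weak} and
$k=1$ under Assumption~\ref{as:strong}. A class with $k=1$ meets their specification in both cases. We write
\[
\mu=\log(1/t_0)\ \text{ if }k=1,\qquad\mu=1/t_0\ \text{ if }k=2 .
\]
As they do, we take $N=n^{D/(D+\beta)}$ under Assumption~\ref{as:weak} and $N=n^{D/(D+2\beta)}$ under
Assumption~\ref{as:strong}.

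\subsection{Conditional Score Estimation}

The risk of a network is
$\cR(s)=\frac1{T-t_0}\int_{t_0}^T\E|s(X_t,Y,t)-\nabla\log p_t(X_t|Y)|^2\diff t$.

\begin{theorem}\label{thm:score}
The estimator \eqref{eq:erm} satisfies
\[
\E\,\cR(\hat s)\lesssim\begin{cases}
\mu\,n^{-\frac{\beta}{D+\beta}}(\log n)^{\max(17,(d+\beta)/2)}&\text{under Assumption~\ref{as:weak}},\\[2pt]
\mu\,n^{-\frac{2\beta}{D+2\beta}}(\log n)^{\max(17,\beta)}&\text{under Assumption~\ref{as:strong}}.
\end{cases}
\]
\end{theorem}

This gives both bounds in Theorem 4.1 of \citet{fu2024}. See Appendix~\ref{app:score} for the proof.

\subsection{Distribution Estimation}

Let $\mathrm{Err}_n=\E\,\TV\big(\hat P_{t_0}(\cdot|Y),P(\cdot|Y)\big)$, where the expectation is over the
sample and an independent $Y$.

\begin{theorem}[Main theorem]\label{thm:tv}
Let $T=\frac{2\beta}{D+2\beta}\log n$.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{as:weak}, put $\epsilon_n=n^{-\frac\beta{4(D+\beta)}}$ and
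$c_*=\max(9,d/2+\beta/4+1)$. Then
\begin{equation}\label{eq:slow}
\mathrm{Err}_n\lesssim\big(t_0^{\min(\beta/2,1)}+\sqrt\mu\,\epsilon_n^2\big)(\log n)^{c_*}.
\end{equation}
In particular, for every $\beta>0$, the choice $k=1$, $t_0=1/n$ gives
$\mathrm{Err}_n\lesssim n^{-\frac{\beta}{2(D+\beta)}}(\log n)^{c_*+1/2}$.
\item Under Assumption~\ref{as:strong}, with $k=1$ and $t_0=n^{-\frac{4\beta}{D+2\beta}-1}$,
\[
\mathrm{Err}_n\lesssim n^{-\frac\beta{D+2\beta}}(\log n)^{\max(19/2,(\beta+2)/2)}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:tv} for the proof.

\paragraph{The fast rate}
Part (ii) is the sharp half of Theorem 4.2 of \citet{fu2024}, as they state it. The matching lower bound is
their separate Proposition 4.3, which we do not revisit.

\paragraph{The slow rate and early stopping}
The other half of their theorem asserts $\mathrm{Err}_n\lesssim\epsilon_n(\log n)^{c_*}$ at $t_0=\epsilon_n$,
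under an additional KL condition that we do not need. For either value of $k$, \eqref{eq:slow} gives this
bound at $t_0=\epsilon_n$ when $\beta\ge2$, and at $t_0=\epsilon_n^2$ when $\beta\ge1$. The last claim of
part (i) gives a better bound for all $\beta>0$. For $\beta<2$ a change of $t_0$ is unavoidable.

\begin{proposition}\label{prop:stop}
Let $\beta<\beta'<2$ and $t_0=\epsilon_n$. There is a density satisfying Assumption~\ref{as:weak}, with
bounded KL divergence from $\mathsf N(0,I)$, for which the estimator in Theorem~\ref{thm:tv}(i) has
$\mathrm{Err}_n\gtrsim\epsilon_n^{\beta'/2}/\log^2n$.
\end{proposition}

See Appendix~\ref{app:stop} for the proof. We do not claim that part (i) is optimal. Without guidance and for
$\beta\le2$, faster rates are known under related assumptions \citep{zhang2024,gao2026}.

\section{Conclusion}

We have derived the approximation and estimation theory of \citet{fu2024} from a Gaussian times a
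trigonometric polynomial. Because this surrogate diffuses in closed form, the approximation argument uses the
smoothness of the data only at time zero. The two rates then follow from one stability inequality, according
to whether the error of the surrogate is absolute or relative.

\appendix

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Fix $C_R$ with $c_0C_R^2>2\beta/D$, and set
\[
\delta=N^{-2\beta/D},\qquad R=C_R\sqrt{\log N},\qquad h=RN^{-1/D}.
\]
We take $N$ so large that $N\ge B$, $R\ge1\ge h$ and, by \eqref{eq:tail},
\begin{equation}\label{eq:R}
e^{-R^2/2}\le\delta,\qquad\mathbb P(|X_t|>R\mid Y=y)\le\delta\quad\text{for all }y\text{ and }t\ge0 .
\end{equation}
No constant in the rest of this appendix depends on $B$. Note that $B\delta\lesssim\cE_N$.

\subsection{Statements in Steps 1--3 and Proof of the Theorem}

\begin{lemma}[Surrogate]\label{lem:surrogate}
There is a real function $g$ of the form \eqref{eq:g}, with $J=O(N)$ and $|c_j|,|\omega_j|,|\nu_j|\le\poly(N)$,
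such that for each $y\in[0,1]^{d_y}$
\[
|p(\cdot|y)-\gamma\,g(\cdot,y)|\le\eta\,p(\cdot|y)+\rho\quad\text{on }\R^d,
\]
where the number $\eta\ge0$ and the function $\rho\ge0$ satisfy $\eta^2+\|\rho\|_1\lesssim\cE_N$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
Let $p$ be a probability density on $\R^d$ and $q$ a real integrable function with $|p-q|\le\eta p+\rho$,
where $\eta\ge0$ is a number and $\rho\ge0$ a function. For $t,\delta>0$ and $r\ge1$, let
$S=[\nabla q_t/\max(q_t,\delta\gamma)]_{r/\sigma_t}$. Then
\[
\sigma_t^2\int|S-\nabla\log p_t|^2p_t\diff x\le24dr^2\big(\eta^2+\|\rho\|_1+\delta\big)+2de^{-r^2/2}.
\]
\end{lemma}

\begin{lemma}[Network]\label{lem:network}
Let $g$ be as in Lemma~\ref{lem:surrogate} and $G,H$ as in \eqref{eq:GH}. There are a function $m(t)$ and a
network $s$ of size \eqref{eq:size} such that, for all $t\in[t_0,T]$, we have $R\le\sigma_tm(t)\le3R$,
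$\sup_{x,y}\|s\|_\infty\le m(t)$, and
\[
\big\|s-[H/\max(G,\delta)]_{m(t)}\big\|_\infty\le\delta\qquad\text{whenever }|x|\le R,\ y\in[0,1]^{d_y}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Fix $y$ and $t$. Apply Lemma~\ref{lem:stable} with $q=\gamma g(\cdot,y)$ and $r=\sigma_tm(t)\in[R,3R]$. By
\eqref{eq:GH}, $S=[H/\max(G,\delta)]_{m(t)}$. Lemma~\ref{lem:surrogate} and \eqref{eq:R} give
$\sigma_t^2\int|S-\nabla\log p_t|^2p_t\lesssim R^2\cE_N$. Splitting the integral at $|x|=R$,
Lemma~\ref{lem:network} and \eqref{eq:R} give $\sigma_t^2\int|s-S|^2p_t\le d\delta^2+36dR^2\delta\lesssim R^2\cE_N$.
The triangle inequality in $L^2(p_t)$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:surrogate}}

Write $p=wf$, where $(w,f)=(1,p)$ under Assumption~\ref{as:weak} and $w=e^{-C_2|x|^2/2}$ under
Assumption~\ref{as:strong}. Then $p/\gamma=f\cdot(w/\gamma)$. We approximate the two factors separately: the
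first is bounded, and the second may be large but is smooth.

\paragraph{Periodization}
By \ref{f:whitney} and a smooth cutoff in $y$, we may assume that $f\in\cH^\beta(\R^D,CB)$ and that $f=0$ for
$y\notin[-1,2]^{d_y}$. Let $\chi(x)=\chi_0(x/R)$, where $\chi_0:\R^d\to[0,1]$ is a fixed smooth function equal
to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Let $F_1$ be the periodization of $\chi f$, with period $6R$ in
each $x_i$ and period $4$ in each $y_i$. Let $F_2$ be the periodization of $\chi w/\gamma$ with period $6R$ in
each $x_i$, regarded as constant in $y$. The translates being summed have disjoint supports. Hence, for every
integer $b\ge1$,
\[
F_1\in\cH^\beta(\R^D,CB),\qquad\|F_2\|_\infty\le Ce^{2R^2},\qquad F_2\in\cH^b(\R^D,C_bR^be^{2R^2}).
\]

\paragraph{Trigonometric approximation}
We use the classical proof of Jackson's inequality. Let $\psi$ be a real Schwartz function on $\R^D$ whose
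Fourier transform equals $1$ near the origin and vanishes outside $[-1,1]^D$, and let
$\psi_h=h^{-D}\psi(\cdot/h)$. Then $\int\psi=1$ and all other moments of $\psi$ vanish. So Taylor's theorem gives
$\|F-F*\psi_h\|_\infty\le C_bAh^b$ for all $b>0$ and $F\in\cH^b(\R^D,A)$. With $g_1=F_1*\psi_h$ and
$g_2=F_2*\psi_h$, we get
\[
\|F_1-g_1\|_\infty\le CBh^\beta,\qquad
\|F_2-g_2\|_\infty\le C_b\,(R^2N^{-1/D})^b\,N^{2C_R^2}\le\delta,
\]
where the last inequality holds for a large fixed $b$ and all large $N$.

Let $g=g_1g_2$. It is real and periodic, and its frequencies lie in
$\big((\frac\pi{3R}\mathbb Z)^d\times(\frac\pi2\mathbb Z)^{d_y}\big)\cap[-2/h,2/h]^D$. Thus it has the form
\eqref{eq:g} with $J\lesssim R^dh^{-D}\le N$ and $|c_j|\le\|g\|_\infty\le CBe^{2R^2}\le\poly(N)$.

\paragraph{The error}
Fix $y\in[0,1]^{d_y}$. For $|x|\le4R$ only the central translates contribute, so $F_1=\chi f$ and
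$\gamma F_2=\chi w$. In this region
\[
|p-\gamma g|\le(1-\chi^2)p+\chi w\,|F_1-g_1|+\gamma\,|g_1|\,|F_2-g_2| .
\]
For $|x|>4R$ we have $|\gamma g|\le CBe^{2R^2-|x|^2/2}\le CB\delta e^{-|x|^2/4}$. So on all of $\R^d$,
\begin{equation}\label{eq:pq}
|p-\gamma g|\le CBh^\beta\chi w+\rho_0,\qquad\rho_0=p\,\mathbf 1\{|x|>R\}+CB\delta e^{-|x|^2/4},
\end{equation}
and $\|\rho_0\|_1\lesssim B\delta$ by \eqref{eq:R}. Under Assumption~\ref{as:weak}, take $\eta=0$ and let $\rho$
be the whole bound in \eqref{eq:pq}. Then $\|\rho\|_1\lesssim Bh^\beta R^d+B\delta\lesssim\cE_N$. Under
Assumption~\ref{as:strong} we have $w\le p/C_0$. Take $\eta=CBh^\beta/C_0$ and $\rho=\rho_0$. Then
$\eta^2+\|\rho\|_1\lesssim B^2h^{2\beta}+B\delta\lesssim\cE_N$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Let $X_0\sim p$. Fix a coordinate $i$ and put $a=\sigma_t\partial_i\log p_t$. Clipping $a$ costs little: by
\eqref{eq:tweedie} and Jensen's inequality for the convex function $(|u|-r)_+^2$,
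\begin{equation}\label{eq:clip}
\int(a-[a]_r)^2p_t\diff x\le\E(|Z_i|-r)_+^2
=\frac2{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+r)^2/2}\diff u\le e^{-r^2/2}.
\end{equation}
It remains to bound $I=\int\Delta^2p_t\diff x$, where $\Delta=|[a]_r-\sigma_tS_i|\le2r$.

For real $u,u'$ and positive $v,v'$, the identity $v[u/v]_r=[u]_{rv}$ gives
\[
v\,\big|[u/v]_r-[u'/v']_r\big|\le\big|[u]_{rv}-[u']_{rv'}\big|+r|v-v'|\le|u-u'|+2r|v-v'|.
\]
Take $u=\sigma_t\partial_ip_t$, $v=p_t$, $u'=\sigma_t\partial_iq_t$ and $v'=\max(q_t,\delta\gamma)$. Since
$|v-v'|\le|p_t-q_t|+\delta\gamma$, we obtain
\[
p_t(x)\Delta(x)\le\int\Big(\frac{|x_i-\alpha_tz_i|}{\sigma_t}+2r\Big)\phi_t(x|z)\,(\eta p+\rho)(z)\diff z
+2r\delta\gamma(x).
\]
Multiply by $\Delta(x)$ and integrate. Use Cauchy--Schwarz on the term containing $\eta$, and $\Delta\le2r$ on
the other two. This yields
\[
I\le\eta\,\E\big[(|Z_i|+2r)\Delta(X_t)\big]+2r(1+2r)\|\rho\|_1+4r^2\delta
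\le3r\eta\sqrt I+6r^2(\|\rho\|_1+\delta).
\]
As $3r\eta\sqrt I\le(I+9r^2\eta^2)/2$, we get $I\le12r^2(\eta^2+\|\rho\|_1+\delta)$. By \eqref{eq:clip},
$\int(\sigma_tS_i-a)^2p_t\le2I+2e^{-r^2/2}$. Now sum over $i$. \qed

\subsection{Proof of Lemma~\ref{lem:network}}

We compute $H/\max(G,\delta)$ by an arithmetic circuit, turn the circuit into a network, and clip the output.
Until the last step, the input satisfies $|x|\le R$, $y\in[0,1]^{d_y}$ and $t\in[t_0,T]$.

\paragraph{Exponential and reciprocal}
Both formulas below are classical; see \citet{telgarsky2017} for division by ReLU networks. Let $Q\ge4$ be a
power of two with $N^{C_Q}\le Q<2N^{C_Q}$. The constant $C_Q$ is taken large, and the exponents hidden in
$\poly(N)$ below do not depend on it. With $U=1+3\sum_j|c_j|$, define
\[
\mathrm{Exp}(\zeta)=(1+\zeta/Q)^Q,\qquad
\mathrm{Inv}(v)=\frac1U\prod_{0\le l<\log_2Q}\big(1+(1-v/U)^{2^l}\big)=\frac{1-(1-v/U)^Q}v .
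\]
By repeated squaring, each takes $O(\log N)$ arithmetic operations.

If $\operatorname{Re}\zeta\le0$ and $|\zeta|^2\le Q$, then $|\log(1+\zeta/Q)-\zeta/Q|\le|\zeta/Q|^2$. So the powers
$(1+\zeta/Q)^l$ with $l\le Q$ have modulus at most $e$, and $|\mathrm{Exp}(\zeta)-e^\zeta|\le2|\zeta|^2/Q$. If
$\delta\le v\le U$, the partial products in $\mathrm{Inv}$ are at most $U/\delta$, and
$|\mathrm{Inv}(v)-1/v|\le e^{-Q\delta/U}/\delta\le U/(Q\delta^2)$.

\paragraph{The circuit}
Compute $\tilde\alpha=\mathrm{Exp}(-t/2)\in[0,1]$. Evaluate \eqref{eq:GH} with $\tilde\alpha$ in place of
$\alpha_t$ and $\mathrm{Exp}$ in place of the exponential, and call the real parts of the results $\tilde G$ and
$\tilde H$. The perturbed exponents have modulus at most $\poly(N)$ and remain in the closed left half-plane,
where the exponential is $1$-Lipschitz. Hence $|\tilde G-G|+|\tilde H-H|\le\poly(N)/Q$, and also $\tilde G\le U$.
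Since $U$, $1/\delta$ and $|\tilde H|$ are at most $\poly(N)$,
\[
\big|\tilde H\cdot\mathrm{Inv}(\max(\tilde G,\delta))-H/\max(G,\delta)\big|\le\poly(N)/Q\le\delta/2
\]
for large $C_Q$. Store complex numbers as pairs of reals, treat the $J$ terms in parallel, add them along binary
trees, and copy forward any value that is needed later. The computation is then a circuit with
$\Lambda=O(\log N)$ layers of $O(N)$ gates. Each gate returns $uv$, $\max(u,v)$ or an affine function of $(u,v)$,
where $u,v$ come from the previous layer. All values and coefficients are bounded in magnitude by some $A$ with
$2\le A\le\poly(N)$.

\paragraph{The network}
Maxima and affine gates are exact ReLU networks of constant size. Replace each product by \ref{f:mult} with
accuracy $\theta=\frac\delta2(5A)^{-\Lambda}$. Every gate is $4A$-Lipschitz on $[-2A,2A]^2$ for the maximum norm.
By induction, the error after $l\le\Lambda$ layers is at most $(5A)^l\theta\le\delta/2$, which also keeps all
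values in $[-2A,2A]$. Pad all gates to the common depth $O(\log(A/\theta))=O(\log^2N)$. Each has constant width,
so the network has width $O(N)$, depth $O(\log^3N)$, and $O(N\log^3N)$ nonzero parameters of magnitude $\poly(N)$.
Each coordinate of its output $\tilde s$ is within $\delta$ of that of $H/\max(G,\delta)$.

\paragraph{Clipping}
Let $m$ interpolate $2R/\sigma_t$ linearly between the knots $t_0,2t_0,4t_0,\dots$, up to the first knot beyond
$T$. This is a ReLU network with $O(\log N)$ neurons and parameters of magnitude $\poly(N)$. Since $\sigma_t$
increases and $\sigma_{2t}\le\sqrt2\sigma_t$, we have $R\le\sigma_tm(t)\le3R$ on $[t_0,T]$. Finally, let
$s=[\tilde s]_{m}=(\tilde s+m)_+-(\tilde s-m)_+-m$. Clipping is $1$-Lipschitz, so $s$ has the stated
properties. \qed

\section{Proofs for Section~\ref{sec:est}}\label{app:est}

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

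\begin{lemma}[Oracle inequality]\label{lem:oracle}
Let $\kappa,T\ge1$ and $M=\frac{2d}{T-t_0}\int_{t_0}^T(M_t^2+\sigma_t^{-2})\diff t$. For every $\bar s\in\cF$,
\[
\E\,\cR(\hat s)\le3\cR(\bar s)+\frac{CMKL\log(\kappa WnT)}n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Since $\sigma_t^{-2}\le1+1/t$ and $T\asymp\log(1/t_0)\asymp\log n$, the average of $\sigma_t^{-2}$ over $[t_0,T]$
is $O(1)$, and that of $\sigma_t^{-4}$ is $O(1/(t_0\log n))$. Hence $M\lesssim\mu$. The network $\bar s$ of
Theorem~\ref{thm:approx} has $\cR(\bar s)\lesssim\cE_N\log n\lesssim\mu\cE_N$. By \eqref{eq:budget},
$KL\log(\kappa WnT)\lesssim N\log^{17}n$. Lemma~\ref{lem:oracle} gives
$\E\,\cR(\hat s)\lesssim\mu\big(\cE_N+\frac Nn\log^{17}n\big)$. Now substitute the value of $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Write \eqref{eq:loss} as $\ell(x,y;s)=\|s+Z/\sigma_t\|_{x,y}^2$. Here $\|\cdot\|_{x,y}$ is the $L^2$ norm over $Z$
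and a uniform $t\in[t_0,T]$, and networks are evaluated at $(\alpha_tx+\sigma_tZ,y,t)$. For $s,s'\in\cF$,
\begin{equation}\label{eq:lip}
0\le\ell(x,y;s)\le M,\qquad|\ell(x,y;s)-\ell(x,y;s')|\le2\sqrt M\,\|s-s'\|_{x,y}.
\end{equation}
By \eqref{eq:tweedie}, $\E\,\ell(X_0,Y;s)-\cR(s)$ does not depend on $s$ \citep{vincent2011}.

\emph{One network.} Let $\xi_s=\ell(\cdot\,;s)-\ell(\cdot\,;\bar s)$. Then $|\xi_s|\le M$,
$\E\xi_s=\cR(s)-\cR(\bar s)$ and, by \eqref{eq:lip}, $\E\xi_s^2\le8M(\cR(s)+\cR(\bar s))$. Put $\lambda=1/(16M)$.
Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have
$\E e^{-\lambda\xi_s}\le\exp\big(-\frac\lambda2(\cR(s)-3\cR(\bar s))\big)$. By independence,
\[
V(s):=\tfrac12\cR(s)-\tfrac32\cR(\bar s)-\frac1n\sum_{i=1}^n\xi_s(x_i,y_i)
\qquad\text{satisfies}\qquad\E e^{n\lambda V(s)}\le1 .
\]
By Jensen's inequality, $\E\max_{s\in\cG}V(s)\le16M\log|\cG|/n$ for every fixed finite $\cG\subset\cF$.

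\emph{All networks.} Pad the hidden layers with zeros to width $W$. Suppose that the parameters of $s$ and $s'$
differ by at most $\theta$ in each entry. Induction over the layers shows that, for every input $u$,
\[
\|s(u)-s'(u)\|_\infty\le\theta L(\kappa(W+1))^L(1+\|u\|_\infty).
\]
Choose $\theta$ so that $\theta L(\kappa(W+1))^L=1/(nT)$. Then $\|s-s'\|_{x,y}\lesssim(1+|x|)/n$, and
\eqref{eq:lip} gives
\[
|V(s)-V(s')|\lesssim\frac{\sqrt M}n\Big(1+\E|X_0|+\frac1n\sum_{i=1}^n|x_i|\Big).
\]
The right side does not depend on $s,s'$ and has expectation $O(M/n)$. Cut $[-\kappa,\kappa]$ into intervals of
length at most $\theta$. Group the networks in $\cF$ by the positions of their nonzero parameters and the intervals
containing them, and let $\cG$ contain one member of each group. There are at most $2LW^2$ positions, so
$\log|\cG|\lesssim K\log(LW\kappa/\theta)\lesssim KL\log(\kappa WnT)$. Therefore
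$\E V(\hat s)\le CMKL\log(\kappa WnT)/n$.

Finally, \eqref{eq:erm} gives $\sum_i\xi_{\hat s}(x_i,y_i)\le0$, so $\cR(\hat s)\le3\cR(\bar s)+2V(\hat s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tv}}\label{app:tv}

We suppress $y$ in the bounds that hold uniformly in $y$.

\paragraph{Sampling error}
By convexity of relative entropy,
\[
\KL\big(P_T\|\mathsf N(0,I)\big)\le\tfrac12\big(\alpha_T^2\,\E|X_0|^2+d(\sigma_T^2-1-\log\sigma_T^2)\big)
\lesssim e^{-T}.
\]
Hence \ref{f:girsanov}, Pinsker's inequality and Jensen's inequality give
\begin{equation}\label{eq:sampling}
\E\,\TV\big(\hat P_{t_0}(\cdot|Y),P_{t_0}(\cdot|Y)\big)\lesssim n^{-\frac\beta{D+2\beta}}+\sqrt{T\,\E\,\cR(\hat s)}.
\end{equation}

\paragraph{Early-stopping error}
Let $\bar\beta=\min(\beta/2,1)$ and $t\le1$. Under either assumption $p$ lies in a $\beta$-H\"older ball of
constant radius, and $p_t(x)=\alpha_t^{-d}\,\E\,p\big((x+\sigma_tZ)/\alpha_t\big)$. Expand $p$ around $x/\alpha_t$,
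to order zero if $\beta\le1$ and to order one otherwise. The linear term has mean zero, so the expectation is
$p(x/\alpha_t)+O(t^{\bar\beta})$. Moreover $|p(x/\alpha_t)-p(x)|\lesssim(t|x|)^{\bar\beta}$ and
$\alpha_t^{-d}=1+O(t)$. Thus $|p_t(x)-p(x)|\lesssim t^{\bar\beta}(1+|x|)$. Take $t=t_0$, integrate over
$|x|^2\le\log(1/t_0)/c_0$, and use \eqref{eq:tail} outside this ball. We get
\begin{equation}\label{eq:bias}
\TV(P_{t_0},P)\lesssim t_0^{\bar\beta}(\log n)^{(d+1)/2}.
\end{equation}

\paragraph{Combining the errors}
Add \eqref{eq:sampling} and \eqref{eq:bias}, and insert Theorem~\ref{thm:score}. Under Assumption~\ref{as:weak} we
have $n^{-\beta/(D+2\beta)}\le\epsilon_n^2$, so \eqref{eq:sampling} is
$O\big(\sqrt\mu\,\epsilon_n^2(\log n)^{\max(9,(d+\beta+2)/4)}\big)$. Both powers of $\log n$ are at most $c_*$,
which proves \eqref{eq:slow}. For $k=1$ and $t_0=1/n$ we have $\mu=\log n$ and $t_0^{\bar\beta}\le\epsilon_n^2$.
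This completes part (i).

In part (ii) we have $T\mu\asymp\log^2n$, so \eqref{eq:sampling} is
$O\big(n^{-\beta/(D+2\beta)}(\log n)^{\max(19,\beta+2)/2}\big)$. Also
$t_0^{\bar\beta}=n^{-\bar\beta(D+6\beta)/(D+2\beta)}$, and $\bar\beta(D+6\beta)>\beta$ because $D\ge2$. So
\eqref{eq:bias} is of smaller order. \qed

\subsection{Proof of Proposition~\ref{prop:stop}}\label{app:stop}

Let $p(x|y)=\gamma(x)\big(1+c\sum_{j\ge1}2^{-j\beta'}\sin(2^jx_1)\big)$ with $c=(2^{\beta'}-1)/2$. The series is
odd, it converges in the $\beta$-H\"older norm, and $p/\gamma\in[\frac12,\frac32]$. So $p$ is a density satisfying
Assumption~\ref{as:weak}, with bounded KL divergence from $\mathsf N(0,I)$. For $u,v>0$,
\[
\E\sin(uZ_1)\sin(vZ_1)=\tfrac12\big(e^{-(u-v)^2/2}-e^{-(u+v)^2/2}\big)\ge0 .
\]
Hence $\int\sin(ux_1)\,p\diff x\ge cu^{-\beta'}/4$ for $u=2^j$. On the other hand,
$|\int\sin(ux_1)\,p_{t_0}\diff x|\le e^{-\sigma_{t_0}^2u^2/2}$. Taking $u=2^j\asymp t_0^{-1/2}\log n$ gives
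$\TV(P_{t_0},P)\gtrsim\epsilon_n^{\beta'/2}/\log^2n$. Since $\mu\le1/\epsilon_n$, the sampling error
\eqref{eq:sampling} is $O(\epsilon_n^{3/2}(\log n)^{c_*})$, which is of smaller order. The claim follows from the
triangle inequality. \qed

\end{document}
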